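# OpenMix: Mixed Gradient Aggregation without a Secret Seed, Secure against Polynomial-Time Tailored Attacks under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing aggregation rules at random has been proposed as a defense against Byzantine attacks that are tailored to the server's rule. Two reasons support the proposal: the attacker cannot see the server's seed, and attacking many rules at once should be computationally hard. We show that the second reason can replace the first.

Assuming the hardness of learning with errors (LWE), we convert any randomized rule, given as a straight-line program, into a pool of deterministic rules specified by a public random string. On every input that a polynomial-time attacker can find, the pool retains the error radius of the original rule up to a factor of three. Time, working memory, and the number of passes grow by a fixed polynomial in the security parameter. For $n$ workers sending $d$-dimensional vectors of logarithmic precision, of which $f\le n/4$ are Byzantine, this gives a deterministic rule with the optimal dimension-free robustness coefficient $O(f/n)$ against such attackers. Its running time is $O((nd)^{1+\gamma})$ for any fixed $\gamma>0$.

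We also prove, unconditionally, that rules with small memory cannot resist unbounded attackers. Let $n=d$ and $f=\Omega(n)$. Every pool of $M$ deterministic rules using $P$ passes and $W$ bits, with $MPW\le d^{2-\gamma}$, has a worst-case input on which all of its rules have coefficient above $d^{\gamma/6}$. For our pool, therefore, inputs that defeat every rule exist, and under LWE they cannot be found efficiently.

## 1 Introduction

Large models are trained by many workers, and a server combines their gradients at every iteration. Some workers may be Byzantine, so the server uses a robust rule in place of the average (Blanchard et al., 2017). An attacker who knows the rule can optimize its messages against it, and such *tailored* attacks defeat several popular rules (Fang et al., 2020; Xie et al., 2020).

Ramezani-Kebrya et al. (2022) responded with MixTailor, which draws the rule of each iteration from a public pool using a secret seed. Their sufficient condition for resilience asks that an attack break only a small share of the pool. They also argue that breaking many rules together is expensive, and they call this expense the *attack complexity*. Their bound on it is the sum of the costs of attacking the individual rules. It is therefore polynomial whenever the pool size and the individual costs are.

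Secrecy and attack complexity are different protections, and the difference matters for the best rules now available. The known rules that achieve dimension-free error in nearly linear time examine the gradients along random directions. Their proofs need those directions to be independent of the gradients. This independence is lost if the seed leaks, is fixed for reproducibility, or is shared among replicas of which one is compromised. It is natural to ask whether attack complexity *alone* can protect a server that has no secret and no fresh randomness.

In this paper, we answer this question with a scheme that we call OpenMix. It computes the seeds of a randomized rule from the received gradients by a public function. We prove that choosing gradients which produce bad seeds is as hard as breaking LWE. We also prove that bad inputs must exist for every pool of small-memory rules, so the security of the resulting rule rests on attack complexity alone.

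### 1.1 Summary of contributions

- Under LWE, the secret coins of any straight-line aggregation rule can be replaced by a public random string. Against polynomial-time attackers, this approximately preserves both the error radius and the expected output. The overhead is a fixed polynomial in the security parameter and the inverse accuracy (Theorem 1).
- Under LWE and for $f\le n/4$, we obtain a public deterministic rule with robustness coefficient $O(f/n)$ against polynomial-time attackers. For inputs of logarithmic precision, its time is almost linear in $nd$ (Theorem 2). One public string serves an entire training run, with iid or non-iid data (Corollary 2).
- Without any computational assumption, for $n=d$ and a constant fraction of Byzantines, one worst-case input breaks every rule of any pool with $MPW\le d^{2-\gamma}$ (Theorem 3). Under LWE, this separates efficient attackers from unbounded ones by a factor polynomial in $d$ (Corollary 1).

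The public string is about as long as the running time. It is read-only and is not counted as working memory. The overhead polynomial is large, so our results concern feasibility, and we report no experiments.

### 1.2 Related work

**Randomized aggregation.** Beyond MixTailor, Xie et al. (2024) learn the mixing weights by simulating a game against a given set of attacks. Both schemes hide the draw from the attacker.

**Robust mean estimation.** We use the spectral robustness criterion of Allouah et al. (2023b). The deterministic rules known to meet it form a covariance or Gram matrix, or search over subsets. Choudhary et al. (2024) attack implementations that avoid this cost by splitting the coordinates. Nearly linear time is achieved with private random probes (Dong et al., 2019; Diakonikolas et al., 2022a,b; Lee et al., 2025). Our base rule is a version of the filter of Diakonikolas et al. (2022a,b), and we claim no novelty for it.

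**Derandomization.** The argument of Adleman (1978) fixes the coins for all inputs at once, but it multiplies the time by the input length. Chen and Tell (2021a) give evidence that such a factor is inherent in the worst case. Goldreich and Wigderson (2002) derive coins from the input. Chen and Tell (2021b) do so with tiny overhead and errors that are infeasible to find, assuming one-way functions and a special hardness-of-batch-computation hypothesis. We follow their strategy of converting an unpredictable function of the input into seeds, using the predictor of Yao (1982) and list decoding. We obtain the unpredictable function from LWE and a public string, and we preserve memory and passes as well as time.

**Correlation-intractable hashing.** Hashing the input to obtain coins is the heuristic of Fiat and Shamir (1986), and it is immediately sound with a random oracle. Canetti et al. (2019) and Peikert and Shiehian (2019) construct hash functions that provably avoid a given efficient function. Lemma 1 is their evaluate-then-hash method, arranged to keep the structure of the program. Holmgren et al. (2021) combine such hashes with codes to handle parallel repetition, with an overhead that depends polynomially on the input length.

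**Computationally bounded attackers.** Garg et al. (2020) separate efficient from unbounded test-time attackers on a learning task built from signatures. Ajtai et al. (2022) and Cohen and Naor (2022) study streaming and communication when the attacker sees the coins. Like Ajtai et al., we base our lower bound on deterministic communication.

***Notation:*** *We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ denotes the Frobenius norm. The security parameter is $\lambda$. An adversary is efficient if it is a family of randomized circuits of size polynomial in $\lambda$. A quantity is negligible if it is $\lambda^{-\omega(1)}$.*

## 2 Robust aggregation, fully informed adversary, and attacks on a pool

The server receives $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$. Each $\mathbf x_i$ has $d$ fixed-point entries of $b$ bits, which we scale to be integers. At most $f$ of the vectors are Byzantine. For $\mathcal H\subseteq[n]$, let

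$$
\mu_{\mathcal H}=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\mathbf x_i,
\qquad
\Sigma_{\mathcal H}=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(\mathbf x_i-\mu_{\mathcal H})(\mathbf x_i-\mu_{\mathcal H})^\top .
$$

### 2.1 Fully informed adversary

A uniformly random string $K$, called the *key*, is published before training. From then on the server is deterministic. The adversary sees $K$ and the server's code. We allow it to choose all $n$ vectors, which includes the case where it sees the honest vectors and replaces $f$ of them.

**Assumption 1.** LWE (Regev, 2009) is hard for efficient adversaries at every polynomial modulus-to-noise ratio.

### 2.2 Resources of the server

A *program* is a fixed sequence of instructions on one-bit registers. Each instruction applies a binary gate, or loads a bit of the input or of a read-only string such as the coins or the key. Thus the access pattern does not depend on the data. The output is left in the registers.

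A program has *cost* $(T,W,P)$ if it has $T$ instructions and $W$ registers, and reads $\mathbf x_1,\dots,\mathbf x_n$ in $P$ ordered passes.

Whenever we use Assumption 1, the quantities $n,d,T$, and $1/\epsilon$ are bounded by some polynomial in $\lambda$. Each output entry is a fixed-point number of at most $\lambda$ bits. In cost bounds, $\mathrm{poly}(\cdot)$ denotes a universal polynomial. We may therefore take $\lambda$ to be an arbitrarily small power of $nd$.

### 2.3 Tailored attacks against a pool

**Definition 1.** An input $\mathbf x$ *breaks* a deterministic rule $\mathrm{AGG}$ *at level* $\kappa$ if some $\mathcal H$ with $|\mathcal H|\ge n-f$ satisfies

$$
\|\mathrm{AGG}(\mathbf x)-\mu_{\mathcal H}\|^2>\kappa\,\|\Sigma_{\mathcal H}\| .
$$

The level $\kappa$ is the robustness coefficient. Every rule is broken at some level $\Omega(f/n)$ by an explicit one-dimensional input (Allouah et al., 2023a), so $O(f/n)$ is optimal even against efficient adversaries. A *pool* is a list $\mathrm{AGG}_1,\dots,\mathrm{AGG}_M$ of deterministic rules. The attacker seeks one input that breaks many of them.

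## 3 Mixing with public seeds

Let $A(\mathbf x;\omega)$ be a randomized rule with coin string $\omega$. We will run it on $M$ seeds, whose bits are fixed one position at a time by hashing $\mathbf x$. If the seeds are unrepresentative, a cheap program can predict one of the hash values. We design the hash so that nobody can find an input on which this prediction is correct.

**Tools.** Assumption 1 gives the following primitives, each with polynomial cost in $\lambda$.

1. A pseudorandom function with $\lambda$-bit seeds (Goldreich et al., 1986).
2. A public-key bit encryption scheme in which a public key, together with polynomially many fresh ciphertexts, is indistinguishable from a uniform string. It has a deterministic evaluation procedure that takes a binary gate $\circ$, ciphertexts $c',c''$, and encryptions under $pk$ of secret keys $sk',sk''$. The procedure always returns a fixed-length ciphertext under $pk$ of $\mathrm{Dec}_{sk'}(c')\circ\mathrm{Dec}_{sk''}(c'')$ (Gentry, 2009; Gentry et al., 2013; Brakerski and Vaikuntanathan, 2014).
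3. For any fixed polynomial bound on input length and circuit size, a hash family $h$ with $\lambda$-bit outputs and pseudorandom keys. For every circuit $\phi$ within the bound, chosen independently of the key, an efficient adversary finds $c$ with $h(c)=\phi(c)$ with only negligible probability (Peikert and Shiehian, 2019).

Given $\epsilon\in(0,1)$, put $\epsilon_0=\epsilon^2/300$ and $\delta=\epsilon_0/(4\lambda)$. We also use a code $\mathsf C:\{0,1\}^\lambda\to\{0,1\}^M$. Given any word, its decoder lists at most $\ell$ messages, including all those whose codewords agree with that word in at least a $1/2+\delta$ fraction of positions. The values $M$ and $\ell$ and the coding times can all be $\mathrm{poly}(\lambda/\delta)$ (Sudan et al., 2001).

For $r\in\{0,1\}^\lambda$, let $A_r(\mathbf x)$ be the output of $A$ when its coins come from the pseudorandom function with seed $r$.

**The predictor.** For $s=(\iota,\omega_0,\mathbf g)$, where $\iota$ is a bit, $\omega_0$ is a coin string, and $\mathbf g\in\{\pm1\}^d$, define the *score*

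$$
\psi_s(\mathbf x,r)=
\begin{cases}
\|A_r(\mathbf x)-A(\mathbf x;\omega_0)\|^2,&\iota=0,\\
\langle\mathbf g,A_r(\mathbf x)\rangle,&\iota=1.
\end{cases}
$$

The predictor $\Phi$ has read-only advice $a=(s,\varsigma,r',\rho_1,\dots,\rho_M,l)$. Here $\varsigma\in\{\pm1\}$, the strings $r'$ and $\rho_j$ have $\lambda$ bits, and $l\in[\ell]$. The advice defines the test

$$
D(\mathbf x,r)=\mathbb 1\{\varsigma\,\psi_s(\mathbf x,r)\le\varsigma\,\psi_s(\mathbf x,r')\}.
$$

On input $y=(\mathbf x,t,z_1,\dots,z_{t-1})$, the predictor does the following.

1. For each $j\in[M]$, it forms $\tilde r_j$ by overwriting the first $t-1$ bits of $\rho_j$ with $\mathsf C(z_1)_j,\dots,\mathsf C(z_{t-1})_j$.
2. It list-decodes the word whose $j$-th bit is $\rho_{j,t}\oplus D(\mathbf x,\tilde r_j)$.
3. It outputs the $l$-th message of the list, or $0^\lambda$ if there is none.

**The hash.** View $\Phi$ as a circuit. Treat each load of a bit of $y$ as a constant gate whose value is that bit. A *structured key for $a$* is generated by giving every gate and every advice bit its own encryption key pair. It consists of:

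- all the public keys;
- an encryption of each advice bit under its own public key;
- for each gate, encryptions under its public key of the secret keys of its two predecessors;
- a key for $h$.

With this data, one can evaluate $\Phi$ on $y$ gate by gate and obtain a list $c(y)$ of $\lambda$ output ciphertexts. Define $H_K(y)=h(c(y))$.

The same procedure can be run with any string $K$ of the right length. OpenMix runs it with a **uniformly random** $K$. Advice and secret keys appear only in the analysis, and nobody ever generates them.

**The pool.** The server computes

$$
z_t=H_K(\mathbf x,t,z_1,\dots,z_{t-1})\quad(t\in[\lambda]),
\qquad
r_j=\big(\mathsf C(z_1)_j,\dots,\mathsf C(z_\lambda)_j\big)\quad(j\in[M]).
$$

The $j$-th rule of the pool is $\mathrm{AGG}_j(\mathbf x)=A_{r_j}(\mathbf x)$.

To obtain a single vector, the server finds for each output the smallest ball centered there that contains more than half of the outputs. It returns the output with the smallest such ball, breaking ties by index. We denote this *central output* by $U_K(\mathbf x)$.

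## 4 Theoretical guarantees

Our first result says that the public pool behaves like the rule with secret coins on all inputs that can be found efficiently.

**Theorem 1.** *Suppose Assumption 1 holds, and let $A$ be a randomized program of cost $(T,W,P)$. The pool and its central output can be computed at cost*

$$
\big(T\,\mathrm{poly}(\lambda/\epsilon),\ W\,\mathrm{poly}(\lambda/\epsilon),\ (\lambda+1)P\big),
$$

*with a key of length $T\,\mathrm{poly}(\lambda/\epsilon)$. Let an efficient adversary choose $\mathbf x$ after seeing $K$. Except with negligible probability, both of the following hold.*

*(a) For every $\mathbf c\in\mathbb R^d$ and $R\ge0$,*

$$
\frac1M\big|\{j:\|\mathrm{AGG}_j(\mathbf x)-\mathbf c\|\le3R\}\big|
\ \ge\ \Pr_\omega\big[\|A(\mathbf x;\omega)-\mathbf c\|\le R\big]-\epsilon .
$$

*(b) With $\Delta(\mathbf x)=\max_{\omega,\omega'}\|A(\mathbf x;\omega)-A(\mathbf x;\omega')\|$,*

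$$
\Big\|\frac1M\sum_{j=1}^M\mathrm{AGG}_j(\mathbf x)-\mathbb E_\omega A(\mathbf x;\omega)\Big\|\le\epsilon\,\Delta(\mathbf x).
$$

*Proof.* See Appendices A.1 and A.2. ∎

**Remark 1.** Part (a) transfers guarantees that hold with good probability. Part (b) transfers guarantees on the expected output, which is the quantity in the resilience condition of Ramezani-Kebrya et al. (2022). The construction does not need to know which guarantee $A$ satisfies.

### 4.1 Dimension-free aggregation

We apply Theorem 1 to a spectral filter. We include its analysis because we need a straight-line program with finite precision and no knowledge of the honest variance.

**Proposition 1.** *Let $1\le f\le n/4$. There are an absolute constant $C_0$ and a randomized program $A$ of cost $(nd\Lambda,(n+d)\Lambda,\Lambda)$, where $\Lambda=\mathrm{poly}(b+\log nd)$, with the following property. For every $\mathbf x$, with probability at least $19/20$,*

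$$
\|A(\mathbf x;\omega)-\mu_{\mathcal H}\|^2\le C_0\frac fn\|\Sigma_{\mathcal H}\|
\qquad\text{for all }|\mathcal H|\ge n-f .
$$

*Proof.* See Appendix A.3. ∎

**Theorem 2.** *Suppose Assumption 1 holds, $1\le f\le n/4$, and $b\le\lambda/2$. OpenMix, applied to the rule of Proposition 1 with $\epsilon=1/20$, has cost*

$$
\big(nd\,\mathrm{poly}(\lambda),\ (n+d)\,\mathrm{poly}(\lambda),\ \mathrm{poly}(\lambda)\big).
$$

*An efficient adversary who sees $K$ has negligible probability of finding an input that breaks more than $M/10$ rules of the pool at level $9C_0f/n$. The same holds for breaking $U_K$ at level $81C_0f/n$.*

*Proof.* See Appendix A.4. ∎

### 4.2 Attack complexity

Next, we show that the attacks excluded by Theorem 2 exist. The following result allows arbitrary computation and arbitrary hard-wired data. A rule must read the vectors in order, keep at most $W$ bits between vectors, and determine its output from its final memory.

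**Theorem 3.** *Fix $\alpha\in(0,1/2)$ and $\gamma\in(0,1)$. Let $d$ be sufficiently large, $n=d$, $f=\lfloor\alpha n\rfloor$, and $b\ge3\log_2d$. Consider any pool of $M$ deterministic rules, each using at most $P$ passes and $W$ bits, with*

$$
MPW\le d^{2-\gamma}.
$$

*Fix also any vector-valued function of their outputs, such as the average or the central output. There is one input that breaks all $M$ rules, and this function of them, at level $d^{\gamma/6}$.*

*Proof.* See Appendix A.5. ∎

**Remark 2.** Since all rules fail together, hiding the index of the selected rule does not help such a pool. The theorem covers the coordinate-wise median, the geometric median computed by a few Weiszfeld steps, and fast spectral filters with fixed seeds. It does not cover rules that store all gradients, such as the usual implementation of Krum. As Definition 1 permits, the proof chooses the honest vectors as well as the Byzantine ones.

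**Corollary 1.** *Fix $0<\gamma\le1/10$. Let $n=d$ be sufficiently large, $f=\lfloor d/4\rfloor$, and $b=\lceil3\log_2d\rceil$. Under Assumption 1, there is a pool specified by a public random key, with total time at most $d^{2+\gamma}$ and $MPW\le d^{1+\gamma}$, such that:*

1. *for every key, some input breaks all its rules at level $d^{0.15}$;*
2. *no adversary of size polynomial in $d$ finds an input that breaks more than a tenth of its rules at level $9C_0/4$, except with probability $d^{-\omega(1)}$.*

*Proof.* See Appendix A.4. ∎

**Remark 3.** Some hardness assumption is unavoidable in Corollary 1. For any pool with these resources, Theorem 3 supplies an input and a set $\mathcal H$ that witness the failure of every rule. This witness can be checked in polynomial time. If $\mathsf P=\mathsf{NP}$, it can also be found in polynomial time.

### 4.3 Training with iid or non-iid data

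The same key can be used throughout training. Let $\mathbf x^t$ be the vectors received at iteration $t$. Let $\mathcal H_t$ be the set of honest workers at that iteration, which may change with $t$.

**Corollary 2.** *In the setting of Theorem 2, let $F$ be bounded below with an $L$-Lipschitz gradient, where $L$ is a power of two. Run $\mathbf w_{t+1}=\mathbf w_t-U_K(\mathbf x^t)/L$ for $N$ iterations, with $N$ polynomial in $\lambda$. Suppose the honest vectors are computed efficiently from the model and from data and coins independent of $K$. Against any efficient adversary, except with negligible probability,*

$$
\frac1N\sum_{t<N}\|\nabla F(\mathbf w_t)\|^2\le
\frac{2L\,(F(\mathbf w_0)-\inf F)}N
+\frac2N\sum_{t<N}\Big(\|\mu_{\mathcal H_t}-\nabla F(\mathbf w_t)\|^2+\frac{81C_0f}{n}\|\Sigma_{\mathcal H_t}\|\Big).
$$

*Proof.* See Appendix A.4. ∎

The first term in the sum is the error of averaging the honest vectors. The second is the cost of the attack, and it has no factor of $d$.

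## 5 Conclusions and future work

Under LWE, attack complexity can take the place of a secret seed for any straight-line aggregation rule. This gives a public deterministic rule with optimal dimension-free error against efficient attackers, in almost linear time. For pools with small memory and few passes, no such worst-case guarantee holds against unbounded attackers.

Our construction evaluates the base rule homomorphically, and a lighter hash with a comparable proof would be needed in practice. It would also be useful to remove the key, perhaps by using the noise in the honest gradients. Finally, the exponent in Theorem 3 is not optimized, and our proof does not treat honest gradients drawn independently from a fixed distribution.

## References

- D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.
- L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.
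- M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.
- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023a.
- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. *ICML*, 2023b.
- P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.
- Z. Brakerski and V. Vaikuntanathan. Lattice-based FHE as secure as PKE. *ITCS*, 2014.
- R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. N. Rothblum, R. D. Rothblum, and D. Wichs. Fiat–Shamir: From practice to theory. *STOC*, 2019.
- L. Chen and R. Tell. Simple and fast derandomization from very hard functions: Eliminating randomness at almost no cost. *STOC*, 2021a.
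- L. Chen and R. Tell. Hardness vs randomness, revised: Uniform, non-black-box, and instance-wise. *FOCS*, 2021b.
- S. Choudhary, A. Kolluri, and P. Saxena. Attacking Byzantine robust aggregation in high dimensions. *IEEE S&P*, 2024.
- S. P. Cohen and M. Naor. Low communication complexity protocols, collision resistant hash functions and secret key-agreement protocols. *CRYPTO*, 2022.
- I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. *STOC*, 2022a.
- I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022b.
- Y. Dong, S. B. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.
- M. Fang, X. Cao, J. Jia, and N. Z. Gong. Local model poisoning attacks to Byzantine-robust federated learning. *USENIX Security*, 2020.
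- A. Fiat and A. Shamir. How to prove yourself: Practical solutions to identification and signature problems. *CRYPTO*, 1986.
- S. Garg, S. Jha, S. Mahloujifar, and M. Mahmoody. Adversarially robust learning could leverage computational hardness. *ALT*, 2020.
- C. Gentry. Fully homomorphic encryption using ideal lattices. *STOC*, 2009.
- C. Gentry, A. Sahai, and B. Waters. Homomorphic encryption from learning with errors: Conceptually-simpler, asymptotically-faster, attribute-based. *CRYPTO*, 2013.
- O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *JACM*, 1986.
- O. Goldreich and A. Wigderson. Derandomization that is rarely wrong from short advice that is typically good. *RANDOM*, 2002.
- J. Holmgren, A. Lombardi, and R. D. Rothblum. Fiat–Shamir via list-recoverable codes. *STOC*, 2021.
- A. Jambulapati, J. Li, and K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *NeurIPS*, 2020.
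- D. Z. Lee, A. Kolluri, P. Saxena, and E.-C. Chang. A practical and secure Byzantine robust aggregator. *ACM CCS*, 2025.
- C. Peikert and S. Shiehian. Noninteractive zero knowledge for NP from (plain) learning with errors. *CRYPTO*, 2019.
- A. Ramezani-Kebrya, I. Tabrizian, F. Faghri, and P. Popovski. MixTailor: Mixed gradient aggregation for robust learning against tailored attacks. *TMLR*, 2022.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.
- M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *JCSS*, 2001.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*, 2016.
- C. Xie, O. Koyejo, and I. Gupta. Fall of empires: Breaking Byzantine-tolerant SGD by inner product manipulation. *UAI*, 2020.
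- W. Xie, T. Pethick, A. Ramezani-Kebrya, and V. Cevher. Mixed Nash for robust federated learning. *TMLR*, 2024.
- A. C. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

## A Appendix

### A.1 The public seeds are representative

**Lemma 1.** *For every advice string $a$ chosen independently of a uniform key $K$, an efficient adversary given $K$ finds $y$ with $H_K(y)=\Phi(y;a)$ with negligible probability.*

*Proof.* First let $K$ be a structured key for $a$. Let $\phi$ be the circuit that decrypts $\lambda$ ciphertexts with the secret keys of the output gates. Its size is a fixed polynomial in $\lambda$, and we choose $h$ for this bound. The circuit $\phi$ is independent of the key of $h$.

By induction over the gates, $\phi(c(y))=\Phi(y;a)$ for every $y$. A successful $y$ therefore gives $h(c(y))=\phi(c(y))$. This has negligible probability by the third tool.

Next, a structured key is indistinguishable from a uniform one. To see this, visit the gates and advice bits in reverse topological order. When a node is visited, all encryptions of its secret key have already been replaced by uniform strings. Its public key and the ciphertexts under that key can then be replaced too, by the second tool. Finally, replace the key of $h$. There are polynomially many steps.

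The event $H_K(y)=\Phi(y;a)$ can be checked efficiently from $K$, $y$, and $a$. Its probability is therefore negligible for uniform $K$ as well. ∎

The Kolmogorov distance between two distributions on $\mathbb R$ is the largest difference between their distribution functions.

**Lemma 2.** *Let $s$ be independent of $K$ and of the adversary, and let an efficient adversary choose $\mathbf x$ after seeing $K$. Except with negligible probability, the distribution of $\psi_s(\mathbf x,r_j)$ for uniform $j$ is within Kolmogorov distance $\epsilon_0$ of the distribution of $\psi_s(\mathbf x,r)$ for uniform $r$.*

*Proof.* By averaging, we may fix $s$. Suppose the conclusion fails with probability $\pi$, and fix $K$ and $\mathbf x$ for which it fails. Draw the remaining parts of the advice uniformly. They do not affect $K$, $\mathbf x$, or the seeds.

*A test that detects the failure.* Let $G$ and $\widehat G$ be the distribution functions of $\varsigma\psi_s$ under a uniform seed and under a seed of the pool. For at least one sign $\varsigma$, there is a threshold $\tau$ with $G(\tau)-\widehat G(\tau)>\epsilon_0$.

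Put $\xi=\varsigma\psi_s(\mathbf x,r')$. Since $\Pr[G(\xi)\le u]\le u$ for all $u\ge0$, with probability at least $\epsilon_0/2$ we have both $\xi\le\tau$ and $G(\xi)>G(\tau)-\epsilon_0/2$. In that case $G(\xi)-\widehat G(\xi)>\epsilon_0/2$. Thus, with probability at least $\epsilon_0/4$ over $(\varsigma,r')$,

$$
\mathbb E_rD(\mathbf x,r)-\frac1M\sum_jD(\mathbf x,r_j)>\frac{\epsilon_0}2. \tag{1}
$$

*Predicting a hash value.* Assume (1). Let $p_{j,t}$ be the expectation of $D(\mathbf x,r)$ when the first $t$ bits of $r$ equal those of $r_j$ and the others are uniform. Let $\Psi_t=\frac1M\sum_jp_{j,t}$. The left side of (1) is $\Psi_0-\Psi_\lambda$, so $\Psi_{t-1}-\Psi_t>2\delta$ for some $t$.

Run the predictor on $(\mathbf x,t,z_1,\dots,z_{t-1})$. If $\rho_{j,t}=\mathsf C(z_t)_j$, its $j$-th test accepts with probability $p_{j,t}$. Otherwise it accepts with probability $2p_{j,t-1}-p_{j,t}$. Hence the $j$-th bit of its word equals $\mathsf C(z_t)_j$ with probability

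$$
\tfrac12(1-p_{j,t})+\tfrac12(2p_{j,t-1}-p_{j,t})=\tfrac12+p_{j,t-1}-p_{j,t}.
$$

The expected agreement with $\mathsf C(z_t)$ exceeds $1/2+2\delta$. The agreement is therefore at least $1/2+\delta$ with probability at least $\delta$. In that event $z_t$ is in the list, and $l$ selects it with probability at least $1/\ell$.

*Conclusion.* Consider the adversary that obtains $\mathbf x$, draws $t\in[\lambda]$ uniformly, and outputs $y=(\mathbf x,t,z_1,\dots,z_{t-1})$. It achieves $\Phi(y;a)=z_t=H_K(y)$ with probability at least

$$
\pi\cdot\frac{\epsilon_0}4\cdot\frac1\lambda\cdot\frac\delta\ell=\frac{\pi\delta^2}{\ell}.
$$

Some fixed advice does at least as well as the random advice. Lemma 1 now shows that $\pi$ is negligible. ∎

### A.2 Proof of Theorem 1

**Cost.** Computing the coins from a seed multiplies time and memory by at most $\mathrm{poly}(\lambda)$. The predictor runs $M+2$ copies of $A$, which share their $P$ passes. It then computes the scores in time $Md\,\mathrm{poly}(\lambda)$ and decodes one word. Note that $T,W\ge d$, because the output is written in registers.

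Homomorphic evaluation replaces each register by one ciphertext and each instruction by $\mathrm{poly}(\lambda)$ instructions and key bits. It reads the input in the same order as the predictor. The server evaluates $H_K$ a total of $\lambda$ times and then runs the $M$ rules together. The central output takes a further $M^2d\,\mathrm{poly}(\lambda)$ instructions. These bounds give the stated cost.

**Scores under true coins.** Let $\mathrm{Kol}(s)$ be the Kolmogorov distance between the score of a uniform member of the pool and the score of $A(\mathbf x;\omega)$ under true coins.

For fixed $\mathbf x$ and $s$, comparing the score with a fixed threshold is an efficient test. Replacing true coins by pseudorandom ones therefore changes the distribution function by a negligible amount. This bound is uniform in $\mathbf x$, $s$, and the threshold, because the tests may be non-uniform.

Let $\omega_0$ and $\mathbf g$ be uniform. By Lemma 2 and Markov's inequality, except with negligible probability over $K$ and $\mathbf x$,

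$$
\Pr_{\omega_0,\mathbf g}\big[\mathrm{Kol}(\iota,\omega_0,\mathbf g)>2\epsilon_0\big]\le\epsilon_0
\qquad\text{for }\iota=0,1. \tag{2}
$$

We deduce both claims from (2).

**Part (a).** Let $\beta=\Pr_\omega[\|A(\mathbf x;\omega)-\mathbf c\|\le R]$. We may assume $\beta>\epsilon$. By (2), there is an $s$ with $\iota=0$ such that $\|A(\mathbf x;\omega_0)-\mathbf c\|\le R$ and $\mathrm{Kol}(s)\le2\epsilon_0$.

Under true coins, the output is within $2R$ of $A(\mathbf x;\omega_0)$ with probability at least $\beta$. Hence at least a $\beta-2\epsilon_0$ fraction of the pool is within $2R$ of that point. Those outputs are within $3R$ of $\mathbf c$.

**Part (b).** Let $\mathbf m=\mathbb E_\omega A(\mathbf x;\omega)$ and $\mathbf e=\frac1M\sum_j\mathrm{AGG}_j(\mathbf x)-\mathbf m$. Take $\iota=1$. Let $V(\mathbf g)$ be the sum of the second moments of the two score distributions about $\langle\mathbf g,\mathbf m\rangle$. Every possible output is within $\Delta=\Delta(\mathbf x)$ of $\mathbf m$, so $\mathbb E_{\mathbf g}V\le2\Delta^2$.

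By Chebyshev's inequality, the two distribution functions differ by at most $V/\tau^2$ at the point $\langle\mathbf g,\mathbf m\rangle+\tau$. Therefore

$$
|\langle\mathbf g,\mathbf e\rangle|\le\int_{\mathbb R}\min\{\mathrm{Kol},V/\tau^2\}\,d\tau=4\sqrt{\mathrm{Kol}\cdot V}.
$$

Khintchine's inequality gives $\mathbb E_{\mathbf g}|\langle\mathbf g,\mathbf e\rangle|\ge\|\mathbf e\|/\sqrt3$, and (2) gives $\mathbb E_{\mathbf g}\mathrm{Kol}\le3\epsilon_0$. By Cauchy–Schwarz,

$$
\|\mathbf e\|^2\le3\cdot16\cdot3\epsilon_0\cdot2\Delta^2\le\epsilon^2\Delta^2 . \qquad∎
$$

### A.3 Proof of Proposition 1

For weights $w\in[0,1]^n$, let $\mu_w$ be the weighted mean of the vectors, and let

$$
\Sigma_w=\frac1n\sum_iw_i(\mathbf x_i-\mu_w)(\mathbf x_i-\mu_w)^\top .
$$

A weighted second-moment matrix is smallest about the weighted mean. Hence $w'\le w$ implies

$$
\Sigma_{w'}\preceq\frac1n\sum_iw_i'(\mathbf x_i-\mu_w)(\mathbf x_i-\mu_w)^\top\preceq\Sigma_w. \tag{3}
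$$

**The rule.** Put $p=\lceil\log_2(2d)\rceil$. Let $I$ be an iteration bound, fixed below, and let $\nu=\lceil\log_2(100nI)\rceil$. Start from $w=\mathbf 1$, and repeat the following steps at most $I$ times.

1. Draw $J=O(\log(nI))$ fresh sign vectors $\mathbf z$. Set $\tau_i=\frac1J\sum_{\mathbf z}\langle\mathbf x_i-\mu_w,\Sigma_w^p\mathbf z\rangle^2$ and $S=\sum_iw_i\tau_i$. Stop if $S=0$.
2. Let $\mathrm{Rem}(t)=\sum_iw_i\tau_i(1-t\tau_i)_+$. Take the largest $t\in2^{\mathbb Z}$ with $\mathrm{Rem}(t)\ge0.6S$.
3. Let $w_i'$ be $w_i(1-t\tau_i)_+$, rounded down to a multiple of $2^{-\nu}$. Stop if $\sum_i(1-w_i')>2f+0.01$. Otherwise set $w=w'$.

The output is $\mu_w$. The total weight lost to rounding is at most $0.01$.

Let $\tau_i^*=\|\Sigma_w^p(\mathbf x_i-\mu_w)\|^2$, so that $S^*:=\sum_iw_i\tau_i^*=n\operatorname{tr}\Sigma_w^{2p+1}$. By the Johnson–Lindenstrauss lemma for sign vectors (Achlioptas, 2003), with probability at least $19/20$ we have $0.99\tau_i^*\le\tau_i\le1.01\tau_i^*$ for all $i$ and all iterations. Assume this event.

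**Termination.** The function $S-\mathrm{Rem}(t)$ is concave and vanishes at zero. Since $\mathrm{Rem}(2t)<0.6S$, it follows that $\mathrm{Rem}(t)\le0.8S$.

For $0\preceq B\preceq B'$ and a positive integer $m$, we have $\operatorname{tr}B^m\le\operatorname{tr}(B'^{\,m-1}B)$ (Jambulapati et al., 2020, Lemma 7). Combining this with (3) gives

$$
n\operatorname{tr}\Sigma_{w'}^{2p+1}\le n\operatorname{tr}(\Sigma_w^{2p}\Sigma_{w'})\le\sum_iw_i'\tau_i^*\le0.82\,n\operatorname{tr}\Sigma_w^{2p+1}.
$$

Initially $\|\Sigma_w\|\le d\,4^{b+1}$. Because the inputs are integers, a nonzero $\Sigma_w$ has norm at least $2^{-\nu}/(2n)$. The rule therefore stops within $O(p(b+\nu+\log nd))$ iterations. A suitable $I=\mathrm{poly}(b+\log nd)$ exceeds this number.

**The rule does not stop early.** Fix $\mathcal H$ with $|\mathcal H|\ge n-f$, and put $\sigma^2=\|\Sigma_{\mathcal H}\|$. We claim that, while $\|\Sigma_w\|>200\sigma^2$, each update removes at least as much weight outside $\mathcal H$ as inside it, apart from rounding.

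Assume the claim for the earlier updates. Let $u$ and $u'$ be the current weights inside and outside $\mathcal H$. If weight $\rho$ has been removed outside $\mathcal H$, then

$$
\frac{u'}{u+u'}\le\frac{f-\rho}{n-2\rho-0.01}\le0.251 .
$$

Let $\mathbf m$ and $\mathbf m'$ be the weighted means of $\mathbf x_i-\mu_w$ inside and outside $\mathcal H$. They satisfy $u\mathbf m+u'\mathbf m'=0$ and $S^*\ge u\|\Sigma_w^p\mathbf m\|^2+u'\|\Sigma_w^p\mathbf m'\|^2$. It follows that

$$
u\|\Sigma_w^p\mathbf m\|^2\le\frac{u'}{u+u'}S^* .
$$

This also holds if $u'=0$, since then $\mathbf m=0$.

The weighted scatter matrix of $\mathcal H$ about its weighted mean has norm at most $n\sigma^2$. Hölder's inequality and the choice of $p$ give $\|\Sigma_w\|\operatorname{tr}\Sigma_w^{2p}\le2\operatorname{tr}\Sigma_w^{2p+1}$. Hence

$$
\sum_{i\in\mathcal H}w_i\tau_i^*\le n\sigma^2\operatorname{tr}\Sigma_w^{2p}+0.251S^*\le0.261S^*,
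$$

and so $\sum_{i\in\mathcal H}w_i\tau_i\le0.27S$.

Before rounding, the update thus removes at most $0.27tS$ inside $\mathcal H$. In total it removes $\sum_iw_i\min\{1,t\tau_i\}\ge t\,\mathrm{Rem}(t)\ge0.6tS$. This proves the claim.

These updates remove at most $2f+0.01$ altogether, so the rule cannot stop while $\|\Sigma_w\|>200\sigma^2$. By (3), the final weights satisfy $\|\Sigma_w\|\le200\sigma^2$.

**Error.** The final weights have lost at most $2f+0.01$. Their normalization and the uniform distribution on $\mathcal H$ therefore share a component of mass $1-\eta$, where $\eta=3.01f/n\le0.76$.

If a distribution has covariance norm $v$, its mean is within $\sqrt{v\eta/(1-\eta)}$ of the mean of any component of mass $1-\eta$. The normalized weights have covariance at most $3\Sigma_w$. Consequently,

$$
\|\mu_w-\mu_{\mathcal H}\|^2\le26\frac fn\big(\sigma^2+3\|\Sigma_w\|\big)=O(\sigma^2f/n).
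$$

Finally, round the output to multiples of $2^{-\lceil\log_2nd\rceil}$. If $\sigma=0$, it is already an integer vector. Otherwise $\sigma^2\ge1/(2n)$, and the squared rounding error is at most $\sigma^2f/n$.

**Cost.** Multiplying a vector by $\Sigma_w$ takes one pass, $O(nd)$ arithmetic operations, and $O(n+d)$ stored numbers. With common denominators, all quantities are exact rationals of $O(p(b+\nu+\log nd))$ bits. Step 2 can scan all exponents in that range. Stopping is implemented by freezing $w$. The access pattern is therefore fixed, and the cost is as stated. ∎

### A.4 Proofs of Theorem 2 and the corollaries

**Theorem 2.** The cost follows from Theorem 1 and Proposition 1. Put $R_{\mathcal H}^2=C_0(f/n)\|\Sigma_{\mathcal H}\|$. Let $\mathcal G$ be the set of points that are within $R_{\mathcal H}$ of $\mu_{\mathcal H}$ for every $|\mathcal H|\ge n-f$. Then $A(\mathbf x;\omega)\in\mathcal G$ with probability at least $19/20$, and $\operatorname{diam}\mathcal G\le2R_{\mathcal H}$ for every such $\mathcal H$.

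Assume (2), and argue as in part (a), choosing $A(\mathbf x;\omega_0)\in\mathcal G$. At least nine tenths of the pool lie within $\operatorname{diam}\mathcal G$ of this point. These outputs are within $3R_{\mathcal H}$ of $\mu_{\mathcal H}$ for all $\mathcal H$ simultaneously, which proves the first claim.

Each of these outputs has a majority of the pool within distance $6R_{\mathcal H}$. The central output therefore does too. Two majorities intersect, so $\|U_K(\mathbf x)-\mu_{\mathcal H}\|\le9R_{\mathcal H}$. ∎

**Corollary 1.** Apply Theorem 2 with $\lambda=\lceil d^{c\gamma}\rceil$, for a sufficiently small absolute constant $c$. This gives the resource bounds and the second claim. Fixing the key makes every rule deterministic. Theorem 3, with its exponent parameter equal to $0.9$, then gives the first claim. ∎

**Corollary 2.** Fix the honest data and coins. Simulating the training run and outputting $\mathbf x^t$ for a uniform $t<N$ is an efficient attack. By Theorem 2, except with negligible probability, no iteration breaks $U_K$ at level $81C_0f/n$. Smoothness gives

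$$
F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac1{2L}\|\nabla F(\mathbf w_t)\|^2+\frac1{2L}\|U_K(\mathbf x^t)-\nabla F(\mathbf w_t)\|^2 .
$$

Split the last term at $\mu_{\mathcal H_t}$ and sum over $t$. ∎

### A.5 Proof of Theorem 3

We run the pool on Gaussian vectors, divided into blocks. We then resample the blocks without changing what the rules remember, so that most vectors acquire a common shift. The main step is to show that this resampling creates no other direction of large variance.

In this proof, $C$ and $c$ denote positive constants depending only on $\alpha$. We use two published inequalities.

- A distribution with relative entropy $I$ from $\mathcal N(0,\mathrm{Id})$ can be coupled with it at mean squared distance at most $2I$ (Talagrand, 1996).
- Independent positive semidefinite $d\times d$ matrices $R_j$ satisfy (Tropp, 2016)

$$
\mathbb E\Big\|\sum_jR_j\Big\|\le2\Big\|\sum_j\mathbb ER_j\Big\|+C\log d\cdot\mathbb E\max_j\|R_j\|. \tag{4}
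$$

We also use the standard fact that a Gaussian matrix of size at most $d\times d$ has norm above $2\sqrt d+u$ with probability at most $e^{-u^2/2}$.

**Blocks and patterns.** Fix a prime $q\ge2/\alpha$. Let $r$ be a power of $q$ with $d^{1-\gamma/5}\le r<qd^{1-\gamma/5}$, and put $k=\lfloor d/r\rfloor=\Theta(d^{\gamma/5})$. Divide the first $kr$ workers into $k$ consecutive blocks of size $r$. The remaining workers send zero.

Identify the positions in a block with a vector space over $\mathbb F_q$. For each hyperplane $\mathcal E$ through the origin, define the *pattern*

$$
a\,(\mathbf 1-q\mathbf 1_{\mathcal E})\in\mathbb R^r,
\qquad a=\frac1{\sqrt{r(q-1)}} .
$$

A pattern equals $a$ outside a $1/q$ fraction of positions. Two distinct hyperplanes meet in a $1/q^2$ fraction, so the patterns are orthonormal. There are $(r-1)/(q-1)\ge r/q$ of them. Complete them to an orthonormal basis $\mathbf u_1,\dots,\mathbf u_r$.

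Let $Y_{j,t}$, for $j\in[k]$ and $t\in[r]$, be independent $\mathcal N(0,\mathrm{Id})$ vectors in $\mathbb R^d$. The vectors of block $j$ are the rows of $\sum_t\mathbf u_tY_{j,t}^\top$. Before giving them to the rules, we multiply each entry by $d$, round it, and clip it to $[-d^2,d^2]$. We divide the outputs by $d$. Definition 1 is invariant under this scaling.

**The transcript.** Let $\Pi$ list the memory contents of all rules at the end of every block in every pass. It has at most $kMPW$ bits and determines all outputs. Because the rules are deterministic, the inputs producing a given transcript form a product set over the blocks.

Let $\mathcal F_{j,t}$ be generated by $\Pi,Y_{j,1},\dots,Y_{j,t}$. Let $I_{j,t}$ be the mutual information between $Y_{j,t}$ and $\mathcal F_{j,t-1}$. By independence and the chain rule, $\sum_{j,t}I_{j,t}$ is at most the entropy of $\Pi$. Therefore

$$
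\frac1{kr}\sum_{j,t}I_{j,t}\le\frac{MPW}r\le d^{1-4\gamma/5}\le\frac d{k^4}. \tag{5}
$$

Apply Talagrand's inequality conditionally on $\mathcal F_{j,t-1}$. It couples $Y_{j,t}$ with a standard Gaussian $\mathbf v$, independent of $\mathcal F_{j,t-1}$, so that

$$
\mathbb E\|Y_{j,t}-\mathbf v\|^2\le2I_{j,t}. \tag{6}
$$

**One vector reveals little about the covariance of the others.** Fix $j$ and omit it from the notation. Define

$$
S=\sum_tY_tY_t^\top,\qquad
Q_t=Y_tY_t^\top-\mathrm{Id},\qquad
N_t=\mathbb E[S\mid\mathcal F_t]-r\,\mathrm{Id},\qquad
E_t=N_t-N_{t-1}-Q_t .
$$

Put $\theta=\mathbb E\|Q_t\|_F^2$. The $Q_t$ are independent and centered, and $N_t$ is a martingale ending at $\sum_tQ_t$. Hence

$$
\sum_t\mathbb E\|N_t-N_{t-1}\|_F^2\le r\theta,
\qquad
\mathbb E\langle N_t,Q_t\rangle=\theta .
$$

When we expand $\|E_t\|_F^2$ and sum over $t$, the terms in $\theta$ cancel. What remains is

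$$
\sum_t\mathbb E\|E_t\|_F^2\le2\sum_t\mathbb E\langle N_{t-1},Q_t\rangle .
$$

Under the coupling (6), $\mathbf v$ is independent of $N_{t-1}$. Thus

$$
\begin{aligned}
\mathbb E\langle N_{t-1},Q_t\rangle
&=\mathbb E\big[Y_t^\top N_{t-1}Y_t-\mathbf v^\top N_{t-1}\mathbf v\big]\\
&\le\mathbb E\big[\|N_{t-1}\|\,\|Y_t+\mathbf v\|\,\|Y_t-\mathbf v\|\big]
\le Cd^{3/2}\sqrt{I_{j,t}} .
\end{aligned}
$$

The last step is Hölder's inequality. The first two factors have $L^4$ norms $O(d)$ and $O(\sqrt d)$, by conditional Jensen's inequality and the Gaussian norm bound.

Restore $j$. By (5), the average of $\mathbb E\|E_{j,t}\|_F^2$ is at most $Cd^2/k^2$. Therefore

$$
\frac1{kr}\sum_{j,t}\mathbb E\|E_{j,t}\|\le\frac{Cd}k. \tag{7}
$$

**Planting a shift.** Draw $\Pi$ from its distribution, and draw a standard Gaussian $\mathbf v$ independently. Given $(\Pi,\mathbf v)$, generate the blocks independently as follows.

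1. Choose $t_j$ uniformly among the indices of the patterns.
2. Draw the vectors $Y_{j,t}$ with $t<t_j$ from their conditional law given $\Pi$.
3. Draw $Y_{j,t_j}$ from the coupling (6), conditionally on $\mathcal F_{j,t_j-1}$ and $\mathbf v$.
4. Draw the remaining vectors from their conditional law given $\mathcal F_{j,t_j}$.

Given $\Pi$ and $t_j$, each block separately has its original conditional law. By the product structure, the new input produces the transcript $\Pi$ almost surely. In particular, all outputs are independent of $\mathbf v$. Each block is also still marginally Gaussian.

At least a $1/q$ fraction of the indices are patterns. So (5), (6), and (7) give

$$
\sum_j\mathbb E\|Y_{j,t_j}-\mathbf v\|^2\le Cd,
\qquad
\sum_j\mathbb E\|E_{j,t_j}\|\le Cd. \tag{8}
$$

Let $R_j=\sum_{t\ne t_j}Y_{j,t}Y_{j,t}^\top$. Its conditional expectation after step 3 is

$$
N_{j,t_j-1}+(r-1)\,\mathrm{Id}+E_{j,t_j}.
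$$

Steps 1 and 2 do not use $\mathbf v$, so averaging over them turns $N_{j,t_j-1}$ into $N_{j,0}$. Therefore

$$
\mathbb E[R_j\mid\Pi,\mathbf v]\preceq\mathbb E[S_j\mid\Pi]+\mathbb E[E_{j,t_j}\mid\Pi,\mathbf v].
$$

The matrix $\sum_j\mathbb E[S_j\mid\Pi]$ is the same as in the original experiment. There it is the conditional expectation of $X^\top X$ for a Gaussian $kr\times d$ matrix $X$, so its expected norm is $O(d)$. The Gaussian norm bound and a union bound also give $\mathbb E\max_j\|R_j\|=O(d)$.

Apply (4) conditionally on $(\Pi,\mathbf v)$, and use (8). We obtain

$$
\mathbb E\Big\|\sum_jR_j\Big\|\le Cd\log d. \tag{9}
$$

**The honest set.** Let $\mathcal H$ consist of the positions in each block $j$ at which $\mathbf u_{t_j}$ equals $a$. For large $d$, we have $|\mathcal H|=kr(1-1/q)\ge n-f$.

For $i\in\mathcal H$ in block $j$, before rounding,

$$
\mathbf x_i-a\mathbf v=a(Y_{j,t_j}-\mathbf v)+\sum_{t\ne t_j}\mathbf u_t(i)\,Y_{j,t}.
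$$

Over the whole block, the outer products of the last sum add up to $R_j$. Since $ra^2\le1$,

$$
\Big\|\sum_{i\in\mathcal H}(\mathbf x_i-a\mathbf v)(\mathbf x_i-a\mathbf v)^\top\Big\|
\le2\sum_j\|Y_{j,t_j}-\mathbf v\|^2+2\Big\|\sum_jR_j\Big\| .
$$

The matrix on the left is $|\mathcal H|\big(\Sigma_{\mathcal H}+(\mu_{\mathcal H}-a\mathbf v)(\mu_{\mathcal H}-a\mathbf v)^\top\big)$, and $|\mathcal H|\ge d/2$. By (8), (9), and Markov's inequality, with probability at least $1/2$,

$$
\|\Sigma_{\mathcal H}\|\le C\log d,
\qquad
\|\mu_{\mathcal H}-a\mathbf v\|^2\le C\log d. \tag{10}
$$

Clipping occurs with probability $o(1)$, and rounding moves each unscaled vector by at most $1/\sqrt d$. After increasing $C$, (10) therefore holds for the actual input with probability $1/2-o(1)$.

**All rules fail.** Let $\mathbf o$ be one of the $M$ outputs, or the fixed function of them. It is independent of $\mathbf v$. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence

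$$
\Pr\big[\|\mathbf o-a\mathbf v\|^2\le a^2d/2\big]\le\Pr\big[\|\mathbf v\|^2\le d/2\big]\le e^{-d/16}.
$$

There are at most $d^2+1$ such outputs, and $a^2d\ge k/q$. For large $d$, some input therefore satisfies (10) and has $\|\mathbf o-a\mathbf v\|^2\ge k/(2q)$ for all of them. On this input, every output satisfies

$$
\|\mathbf o-\mu_{\mathcal H}\|^2\ge c\,d^{\gamma/5}>d^{\gamma/6}\,\|\Sigma_{\mathcal H}\| . \qquad∎
$$
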